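# The Exact Rate Exponent for Estimating Normal Mixtures of Random Coefficients in the Logit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fox, Kim and Yang (2016) leave open the convergence rate of their fixed grid estimator when the basis densities are normal. We find the exact exponent for the random coefficients logit with known intercepts, excluding the symmetric binary logit. The true distribution is any mixture of normals whose parameters lie in a given compact set, with standard deviations between $\underline\sigma>0$ and $\bar\sigma$ in every direction. If the explanatory variables have a density bounded below near zero and the grid is fine enough, the error in the Lévy-Prokhorov, uniform and total variation metrics is at most $N^{-\kappa/2+o(1)}$. On bounded sets, the error in the distribution function is at most $N^{-1/2+o(1)}$. The number $\kappa\in(1/3,1]$ is a ratio of two elliptic integrals. It depends only on $\bar\sigma/\underline\sigma$ and the smallest baseline market share, and not on the number of random coefficients. If the basis contains a spherical normal with a fixed mean at every scale in $[\underline\sigma,\bar\sigma]$, no estimator has a better exponent, under any distribution of the explanatory variables.

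Keywords: Random coefficients, mixed logit, normal mixtures, fixed grid, minimax lower bound

## 1 Introduction

The mixed logit describes the probability of choice $j$ as

$$P_j(x,F)=\int g_j(x,\beta)\,dF(\beta), \tag{1}$$

where $g_j$ is a logit probability and $F$ is the distribution of a vector $\beta$ of $K$ random coefficients. Fixed grid estimators write $F$ as a weighted average of prespecified distributions and choose the weights by convex optimization (Bajari, Fox and Ryan 2007; Train 2008; Fox, Kim, Ryan and Bajari 2011). Fox, Kim and Yang (2016), henceforth FKY, develop their nonparametric theory.

FKY study two versions of the estimator. One averages point masses. Its error bound deteriorates with $K$ and involves the smallest eigenvalue of a matrix that grows with the grid. The other averages continuous densities, with normals as the leading case. FKY give conditions for its consistency. They note in their Section 7.2 that their rate results exclude normal mixtures, and they leave the rate as an open problem.

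We solve this problem for the logit, up to a factor $N^{o(1)}$, and prove a matching lower bound. As in FKY, the true distribution is a possibly continuous mixture of the basis densities, whose parameters lie in a compact set. Let the standard deviations of the basis normals lie in $[\underline\sigma,\bar\sigma]$. Let $q$ be the odds against the least popular alternative at $x=0$, and assume $q>1$. Without intercepts, $q=J-1$, where $J$ is the number of alternatives. Define

$$\tau=\frac12\log\frac{\bar\sigma}{\underline\sigma},\qquad \alpha=\arctan\frac{\pi}{\log q},\qquad \psi=\frac\pi4+\alpha,$$

and, when $\tau>0$,

$$\kappa=\frac{\displaystyle\int_0^{\pi/4}\big[\cosh(\pi\tau/\psi)-\cos(\pi v/\psi)\big]^{-1/2}dv}{\displaystyle\int_0^{\psi}\big[\cosh(\pi\tau/\psi)-\cos(\pi v/\psi)\big]^{-1/2}dv}. \tag{2}$$

When $\tau=0$ we set $\kappa=1$, which is the limit of (2).

Suppose that $x$ has a density bounded below near zero and that the grid has mesh $O(N^{-1/2})$. We show that the FKY estimator then converges at rate $N^{-\kappa/2+o(1)}$ in the Lévy-Prokhorov, uniform and total variation metrics. At any fixed point, the estimated distribution function converges at the nearly parametric rate $N^{-1/2+o(1)}$. Neither exponent involves $K$.

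We then construct pairs of normal scale mixtures showing that $\kappa$ cannot be improved. The construction requires the basis to contain a spherical normal with a fixed mean at every permitted scale. The two mixtures have nearly equal choice probabilities at every $x$. Large support for $x$ therefore gives no better exponent than an arbitrarily small ball around zero.

To our knowledge, no polynomial rate or minimax exponent was previously available for this problem. Fox, Kim, Ryan and Bajari (2012) prove identification from derivatives of the choice probabilities at $x=0$. Escanciano (2016) shows that the distribution function is irregularly identified in the nonparametric mixed logit. Heiss, Hetzenecker and Osterhaus (2022) penalize the point mass estimator, and Kong, Osterhaus and Pen (2026) give confidence intervals for functionals of the best approximation on a grid. Li, Zhang and Bing (2026) obtain nearly parametric rates for the choice probabilities in binary mixed logits. Their inverse bound for the mixing distribution concerns a finitely supported truth.

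Several ideas come from statistics and approximation theory. Nearly parametric rates for directly observed normal mixtures are due to Ghosal and van der Vaart (2001), and Proposition 1 below is a routine variant of their argument. Han, Miao and Shen (2021) and Lim and Han (2024) show that Gaussian smoothing of the loss gives polynomial rates for Poisson mixing distributions. Butucea and Tsybakov (2008) study deconvolution when both signal and noise are very smooth. The Mellin transform is the usual tool for multiplicative noise (Belomestny and Goldenshluger 2020). Harmonic measure is known to govern the stability of analytic continuation (Trefethen 2020). The reduction of minimax rates to a modulus of continuity follows Donoho and Liu (1991). Our contribution is the exact exponent of that modulus in the logit. The main difficulty is that the Mellin transform involves all $x$, while the upper bound may use only small $x$.

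Section 2 sets out the model and Section 3 the estimator. Section 4 gives the error bounds and Section 5 the lower bound. Section 6 discusses the exponent. Proofs are in the appendices.

## 2 Model

There are $J\ge2$ alternatives. The explanatory variables are $x=(x_2,\dots,x_J)$ with $x_j\in\mathbb R^K$, and $x_1=0$ for the outside good. The kernel is

$$g_j(x,\beta)=\frac{w_j\exp(x_j'\beta)}{\sum_{l=1}^J w_l\exp(x_l'\beta)}.$$

The known numbers $w_j>0$ sum to one and are the market shares at $x=0$. Example 1 of FKY has $w_j=1/J$. Set $q=\max_j(1-w_j)/w_j$.

Let $\phi(\beta\mid\lambda)$ and $\Phi(\beta\mid\lambda)$ be the normal density and distribution function with parameter $\lambda=(\mu,\Sigma)$. Given a set $\Lambda$ of parameters, define

$$\mathcal F^M=\Big\{F=\int\Phi(\cdot\mid\lambda)\,dH(\lambda)\ :\ H\text{ is a probability measure on }\Lambda\Big\}.$$

We write $f_F$ for the density of $F$.

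**Assumption 1.**

1. *The data $(y_i,x_i)_{i=1}^N$ are i.i.d., and $\Pr(y_{i,j}=1\mid x_i)=P_j(x_i,F_0)$ for some $F_0\in\mathcal F^M$.*
2. *$\Lambda$ is compact. Every $\Sigma$ in it has eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$, where $0<\underline\sigma\le\bar\sigma<\infty$.*
3. *$q>1$.*

Assumption 1.3 excludes only $J=2$ with $w_1=w_2$. In that case every distribution symmetric about zero gives $P_2\equiv1/2$.

**Assumption 2.** *The distribution of $x$ dominates a positive multiple of Lebesgue measure on some ball centered at zero in $\mathbb R^{K(J-1)}$.*

Assumption 2 strengthens the requirement in Fox, Kim, Ryan and Bajari (2012) that zero lie in the support. The ball can be arbitrarily small.

We write $d_{\rm LP}$ for the Lévy-Prokhorov metric and $d_\infty(F,F')=\sup_b|F(b)-F'(b)|$. The norm $\|\cdot\|_{L_2}$ is taken under the distribution of $x$. Constants $C,c>0$ may change from line to line. They may depend on the objects in the assumptions and on fixed numbers such as $\eta$, but never on $N$ or on the elements of $\mathcal F^M$ under consideration.

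## 3 Estimator

Choose grid points $\lambda^1,\dots,\lambda^R\in\Lambda$ and compute $z_{i,j}^r=\int g_j(x_i,\beta)\phi(\beta\mid\lambda^r)\,d\beta$. The weights $\hat\theta$ minimize, over the unit simplex, one of the two criteria

$$\frac1{NJ}\sum_{i,j}\Big(y_{i,j}-\sum_r\theta^rz^r_{i,j}\Big)^2,\qquad -\frac1N\sum_{i,j}y_{i,j}\log\sum_r\theta^rz_{i,j}^r .$$

The estimator is $\hat F_N=\sum_r\hat\theta^r\Phi(\cdot\mid\lambda^r)$. With the first criterion, this is estimator (9) of FKY.

**Condition 1.** For a constant $C_0$:

1. Every point of $\Lambda$ is within $C_0N^{-1/2}$ of a grid point.
2. The criterion at $\hat\theta$ is within $C_0/N$ of its minimum.
3. If the likelihood criterion is used, $x$ has bounded support.

A grid of size polynomial in $N$ satisfies Condition 1.1. We need no upper bound on $R$.

*Remark 1.* Suppose each $z^r_{i,j}$ is simulated with $S\ge N^2\log(NR)$ independent draws. By Hoeffding's inequality and a union bound, all simulation errors are $O(1/N)$ with probability at least $1-1/N$. The criterion then changes by $O(1/N)$ uniformly in $\theta$, so Condition 1.2 covers the simulated estimator.

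*Remark 2.* When means and variances both vary, different $H$ can give the same $F$ (see Le, Bariletto, Rinaldo and Ho 2026). Assumption 3.4 of FKY, which requires $H$ to be identified, can then fail. We do not use it.

## 4 Estimation Error Bounds

We first bound the error in the choice probabilities. Let $D=K+K(K+1)/2$.

**Proposition 1.** *Suppose Assumption 1 and Condition 1 hold, and $N\ge2$. With probability at least $1-1/N$,*

$$\|P(\cdot,\hat F_N)-P(\cdot,F_0)\|_{L_2}^2\le C(\log N)^{D+1}/N .$$

The main step is to pass from choice probabilities to distributions.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $\eta\in(0,1/3)$ and $b_0<\infty$. For all $F,F'\in\mathcal F^M$, with $\varepsilon=\|P(\cdot,F)-P(\cdot,F')\|_{L_2}$,*

$$\text{(a)}\quad \|f_F-f_{F'}\|_1\le C\varepsilon^{\kappa-\eta},\qquad\qquad \text{(b)}\quad \sup_{\|b\|\le b_0}|F(b)-F'(b)|\le C\varepsilon^{1-\eta}.$$

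Both $d_{\rm LP}$ and $d_\infty$ are bounded by the $L_1$ distance between densities. Proposition 1 and Theorem 1 therefore give the rate.

**Theorem 2.** *Suppose Assumptions 1 and 2 and Condition 1 hold. Fix $\eta>0$ and $b_0<\infty$. For every $F_0\in\mathcal F^M$, with probability at least $1-1/N$,*

$$\max\big\{d_{\rm LP}(\hat F_N,F_0),\ d_\infty(\hat F_N,F_0),\ \|f_{\hat F_N}-f_{F_0}\|_1\big\}\le CN^{-\kappa/2+\eta}$$

*and*

$$\sup_{\|b\|\le b_0}|\hat F_N(b)-F_0(b)|\le CN^{-1/2+\eta}.$$

See Appendix B for the proofs. For a location mixture of spherical normals with a common variance, $\kappa=1$ and both bounds are nearly parametric.

## 5 Lower Bound

The lower bound requires that the range of scales be present in the basis.

**Assumption 3.** *$\underline\sigma<\bar\sigma$, and for some $\mu_0$ the set $\Lambda$ contains $(\mu_0,\sigma^2I_K)$ for every $\sigma\in[\underline\sigma,\bar\sigma]$.*

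This holds for FKY's independent normal basis when the means range over a box and each standard deviation ranges over $[\underline\sigma,\bar\sigma]$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. There is $\gamma>0$ with the following property. For every $\eta\in(0,1)$ and all large integers $k$, there are $F_k^+,F_k^-\in\mathcal F^M$ such that*

$$\sup_{x\in\mathbb R^{K(J-1)}}\max_j\left|\frac{P_j(x,F_k^+)}{P_j(x,F_k^-)}-1\right|\le e^{-(1-\eta)\gamma k},\qquad \|f_{F_k^+}-f_{F_k^-}\|_1\ge e^{-(\kappa+\eta)\gamma k}.$$

Thus the exponent in Theorem 1(a) is sharp. The statistical consequence is the following.

**Theorem 4.** *Suppose Assumptions 1 and 3 hold, and let $x$ have any distribution. Let $d_\bullet$ be $d_{\rm LP}$, $d_\infty$ or total variation distance. For every $\eta>0$,*

$$\liminf_{N\to\infty}\ \inf_{\tilde F_N}\ \sup_{F_0\in\mathcal F^M}\Pr\nolimits_{F_0}\big\{d_\bullet(\tilde F_N,F_0)\ge N^{-\kappa/2-\eta}\big\}\ge\frac12,$$

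*where the infimum is over all estimators.*

See Appendix C for the proofs. Under Assumptions 1–3, the minimax rate is therefore $N^{-\kappa/2+o(1)}$, and the fixed grid estimator attains it. In particular, estimating the grid points along with the weights cannot improve the exponent.

*Remark 3.* The exponent $1/2$ on bounded sets is also sharp whenever $\mathcal F^M$ has two distinct elements $F,F'$. These are real analytic, so they differ somewhere in every ball. The mixtures $(\frac12\pm t)F+(\frac12\mp t)F'$ have choice probabilities in ratio $1+O(t)$. They cannot be distinguished when $t=o(N^{-1/2})$.

## 6 Discussion of the Exponent

Formula (2) has a geometric meaning. Treat $s=\log\sigma$ as a complex variable, centered so that the permitted scales form the interval $[-\tau,\tau]$. The normal density stays integrable for $|\mathrm{Im}\,s|<\pi/4$. The logit kernel tolerates a further rotation of $\beta$ by any angle below $\alpha$. Choice probabilities therefore extend to the wider strip $|\mathrm{Im}\,s|<\psi$. The number $\kappa$ is the probability that a Brownian motion started at $i\pi/4$ reaches the edge of the wider strip before it hits $[-\tau,\tau]$.

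It follows that $\kappa$ decreases in $\bar\sigma/\underline\sigma$ and increases in $q$. The integrand in (2) is decreasing, so $\kappa>\pi/(4\psi)>1/3$. The rate in Theorem 2 is thus always faster than $N^{-1/6}$. The table gives rounded values of $\kappa$ for the logit without intercepts.

| $\bar\sigma/\underline\sigma$ | 1 | 2 | 10 | $\to\infty$ |
|---|---|---|---|---|
| $J=3$ | 1 | 0.58 | 0.42 | 0.37 |
| $J=10$ | 1 | 0.63 | 0.49 | 0.45 |
| $J=100$ | 1 | 0.70 | 0.59 | 0.57 |

Allowing the standard deviation to vary by a factor of two already has a large effect on the global rate. By Theorem 1(b), this loss occurs in the tails of the distribution.

The dimension $K$ does not affect either exponent. It does affect the constants, the logarithmic factor in Proposition 1 and the number of grid points. We have not optimized the $N^{o(1)}$ factors, which may matter in moderate samples.

## 7 Conclusion

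Under Assumptions 1–3 and Condition 1, the fixed grid estimator with normal basis densities has the best possible rate exponent in the logit. That exponent is $\kappa/2$ globally and $1/2$ on bounded sets. Our upper bounds do not cover unknown intercepts or designs that stay away from $x=0$.

## A Preliminaries

Rescaling $\beta$ and $x$ by reciprocal constants, we take $\underline\sigma=e^{-\tau}$ and $\bar\sigma=e^\tau$. We also take $\tau>0$. For $\tau=0$, the upper bounds follow by applying them with a small positive $\tau$.

We use two standard facts. The first is

$$|\Gamma(a+i\omega)|\ge\Gamma(a)e^{-\pi|\omega|/2}\qquad(a\ge1/2,\ \omega\in\mathbb R), \tag{3}$$

which follows from Olver et al. (2010, 5.6.7).

The second is the interpolation inequality of Nirenberg (1959). Consider a family of functions whose derivatives of each order, including order zero, are uniformly bounded. On Euclidean space, $\|\partial^a v\|_\infty\le C\|v\|_\infty^{1-\eta}$ for every multi-index $a$ and $\eta\in(0,1)$. On a ball, $\|v\|_\infty\le C\|v\|_2^{1-\eta}$.

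**Lemma 1.** *Let $F,F'\in\mathcal F^M$, let $f=f_F-f_{F'}$, and let $\chi(\xi)=\int e^{i\xi'\beta}f(\beta)\,d\beta$. For $\eta\in(0,1)$,*

$$\|f\|_1\le C\min\{\|\chi\|_\infty,\ d_{\rm LP}(F,F'),\ d_\infty(F,F')\}^{1-\eta}.$$

*Proof.* We have $|f(\beta)|\le Ce^{-c\|\beta\|^2}$ and $|\chi(\xi)|\le2e^{-c\|\xi\|^2}$. Taking geometric means with the supremum norms gives

$$\|f\|_1\le C\|f\|_\infty^{1-\eta},\qquad \|f\|_\infty\le\|\chi\|_1\le C\|\chi\|_\infty^{1-\eta}.$$

Strassen's coupling theorem gives $|\chi(\xi)|\le(2+\|\xi\|)d_{\rm LP}$. Another geometric mean yields $\|\chi\|_\infty\le Cd_{\rm LP}^{1-\eta}$. Finally, $f=\partial_1\cdots\partial_K(F-F')$, so interpolation gives $\|f\|_\infty\le Cd_\infty^{1-\eta}$. Since $\eta$ is arbitrary, these bounds combine to prove the claim. ∎

Let $I=[-\tau,\tau]$ and $\Omega=\{s\in\mathbb C:|\mathrm{Im}\,s|<\psi\}\setminus I$. For $0\le\rho\le\psi$, let $u(\rho)$ be the ratio in (2) with the upper limit $\pi/4$ replaced by $\rho$. Then $u$ is continuous and strictly increasing, with $u(\pi/4)=\kappa$ and $u(\psi)=1$.

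**Lemma 2.** *There is a continuous function $U$ on the closed strip with these properties.*

*(a) $U=0$ on $I$ and $U=1$ on the lines $\mathrm{Im}\,s=\pm\psi$. In $\Omega$, $U$ is harmonic and $0<U<1$.*

*(b) For $0<\rho<\psi$, $U(i\rho)=u(\rho)$. There is a rectangle $\mathcal R_\rho=\{|\mathrm{Re}\,s|\le Y_\rho,\ |\mathrm{Im}\,s|\le\rho\}$, with $Y_\rho>\tau$, on whose boundary $U\ge u(\rho)$.*

*(c) There are $\gamma>0$ and a holomorphic function $\Psi$ on $\Omega$ with $|\Psi|=e^{-\gamma U}$.*

*Proof.* Let $Z(s)=\cosh(\pi\tau/\psi)-\cosh(\pi s/\psi)$. For $s=t+i\rho$ with $0<\rho<\psi$, the imaginary part of $Z$ has the sign of $-t$, and $Z>0$ when $t=0$. So the principal root $Z^{-1/2}$ is holomorphic in the upper half of the strip. Define

$$U(s)=c_0\,\mathrm{Im}\int_0^sZ(z)^{-1/2}dz,$$

where $1/c_0$ is the denominator of (2), and extend by $U(\bar s)=U(s)$. The singularities at $\pm\tau$ are integrable, so $U$ is continuous. Also $U(i\rho)=u(\rho)$.

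On $I$ and on the upper edge, $Z$ is nonnegative. Hence $U$ is constant on each, with values $0$ and $1$. On $\mathbb R\setminus I$, $Z$ is negative, so $\partial_\rho U=0$ and the reflection is harmonic.

In the upper half, $\partial_\rho U=c_0\mathrm{Re}\,Z^{-1/2}>0$, while $\partial_tU=c_0\mathrm{Im}\,Z^{-1/2}$ has the sign of $t$. Thus $U(t+i\rho)\ge u(\rho)$. Since $Z^{-1/2}\to0$ uniformly as $|t|\to\infty$, we have $U\to1$ there. Parts (a) and (b) follow.

The conjugate of $U$ has a single period, around $I$. Its size is $2c_0\int_IZ^{-1/2}dt>0$. Choose $\gamma$ so that the conjugate $\gamma\tilde U$ has period $2\pi$, and set $\Psi=\exp(-\gamma(U+i\tilde U))$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

The map $\lambda\mapsto\phi(\cdot\mid\lambda)\in L_1$ extends to a bounded holomorphic map on a complex neighborhood of $\Lambda$. Cover $\Lambda$ by finitely many small polydiscs and take Taylor polynomials of degree $k$ on each. Every density in $\mathcal F^M$ is then within $C2^{-k}$, in $L_1$, of a fixed subspace of dimension at most $Ck^D$. Take $k$ proportional to $\log N$. A volume bound gives a $1/N$-net of $\mathcal F^M$ with log cardinality at most $C(\log N)^{D+1}$.

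Let $l_F(y,x)$ be one observation's contribution to the criterion at $F$, minus its contribution at $F_0$. Under Condition 1.3, the probabilities in the likelihood are bounded away from zero. For either criterion we therefore have

$$|l_F-l_{F'}|\le C\|P(x,F)-P(x,F')\|\le C\|f_F-f_{F'}\|_1,\qquad El_F\asymp\|P(\cdot,F)-P(\cdot,F_0)\|^2_{L_2}.$$

In particular $|l_F|\le C$ and $El_F^2\le CEl_F$. Apply Bernstein's inequality on the net, and extend to all $F$ by the Lipschitz bound. With probability at least $1-1/N$,

$$\Big|\frac1N\sum_il_F(y_i,x_i)-El_F\Big|\le\frac12El_F+C\frac{(\log N)^{D+1}}N\qquad\text{for all }F\in\mathcal F^M.$$

Obtain $F^*$ by moving each $\lambda$ in a mixing distribution for $F_0$ to a nearest grid point. Then $\|f_{F^*}-f_{F_0}\|_1\le CN^{-1/2}$, so $El_{F^*}\le C/N$. Condition 1.2 gives $El_{\hat F_N}\le3El_{F^*}+C(\log N)^{D+1}/N$. ∎

### B.2 Univariate Mixtures

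Fix $\bar\mu<\infty$. In this subsection, $\nu$ is a real signed measure on $\{(m,\sigma):|m|\le\bar\mu,\ |\log\sigma|\le\tau\}$, with total mass zero and variation norm at most 2. Put

$$f(b)=\int\phi(b\mid m,\sigma^2)\,d\nu,\qquad \chi(s)=\int e^{isb}f(b)\,db.$$

All bounds, including those written with $o(\cdot)$, are uniform in $\nu$. For $d\in\{0,1\}$ and $p\in\mathbb C$, define

$$E_d(p)=\int\sigma^p\Big(\frac{\sqrt2\,m}{\sigma}\Big)^d\,{}_1F_1\Big(\frac{d-p}2;\ d+\frac12;\ -\frac{m^2}{2\sigma^2}\Big)\,d\nu,$$

where ${}_1F_1(a;c;y)=\sum_k(a)_ky^k/((c)_kk!)$ and $(a)_k$ is the rising factorial.

**Lemma 3.** *Each $E_d$ is entire, and $E_0(0)=0$. For all $p$,*

$$|E_d(p)|\le C\exp\big(\tau|\mathrm{Re}\,p|+C\sqrt{|p|}\big). \tag{4}$$

*For $\mathrm{Re}\,p>-1$ and $\mathrm{Re}\,z>-1$,*

$$\int(\mathrm{sgn}\,b)^d|b|^pf(b)\,db=\pi^{-1/2}2^{p/2}\,\Gamma\Big(\frac{p+1+d}2\Big)E_d(p), \tag{5}$$

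$$W(z):=\int_0^\infty s^{z-1}\chi(s)\,ds=2^{z/2-1}\Big[\Gamma\Big(\frac z2\Big)E_0(-z)+i\,\Gamma\Big(\frac{z+1}2\Big)E_1(-z)\Big]. \tag{6}$$

*Proof.* For $c\ge1/2$ we have $(c)_kk!\ge(2k)!/4^k$. Also $|(a)_k|\le(2|a|)^k+(2k)^k$. For bounded $y$, these give $|{}_1F_1(a;c;y)|\le Ce^{C\sqrt{|a|}}$, and (4) follows. The value $E_0(0)$ is the total mass of $\nu$.

For (5), expand the factor $e^{bm/\sigma^2}$ of the normal density and integrate term by term. With $y=m^2/(2\sigma^2)$, a single normal contributes

$$\pi^{-1/2}2^{p/2}\,\Gamma\Big(\frac{p+1+d}2\Big)\sigma^p\Big(\frac{\sqrt2\,m}\sigma\Big)^de^{-y}\,{}_1F_1\Big(\frac{p+1+d}2;\ d+\frac12;\ y\Big).$$

Kummer's identity $e^{-y}{}_1F_1(a;c;y)={}_1F_1(c-a;c;-y)$ gives (5).

For (6), write $\chi(s)=\int e^{ims-\sigma^2s^2/2}d\nu$ and expand $e^{ims}$. The even and odd terms give the two summands when $\mathrm{Re}\,z>0$. Since $\chi(0)=E_0(0)=0$, both sides continue holomorphically to $\mathrm{Re}\,z>-1$. ∎

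Now let $G(y)=1/(1+qe^{-y})$ and $h(t)=\int G(tb)f(b)\,db$. Fix $t_0>0$. For $L\ge0$, consider the hypothesis

$$|h(t)|\le e^{-L}\qquad\text{for }|t|\le2t_0. \tag{7}$$

The next lemma handles the absence of information about large $t$. It uses a derivative of $h$ whose order is high enough to make large $t$ negligible, but low enough that differentiation costs only $e^{o(L)}$.

**Lemma 4.** *Let $n$ be the smallest even integer with $n\ge3L/\log L$. Under (7), as $L\to\infty$,*

$$|E_d(n-1+i\omega)|\le e^{-L+o(L)}e^{\psi|\omega|}\qquad\text{for all }\omega\in\mathbb R\text{ and }d\in\{0,1\}.$$

*Proof.* For large $L$, the choice of $n$ gives

$$n^{n/2}\ge e^L,\qquad C^n(L/n)^{Cn}=e^{o(L)}. \tag{8}$$

*Step 1: a bound on $h^{(n)}$.* The function $G$ has simple poles of residue one at $\zeta_l=\log q+(2l+1)\pi i$, $l\in\mathbb Z$. Note that $\arg\zeta_0=\alpha$. Its partial fraction expansion gives, for $k\ge1$,

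$$G^{(k)}(y)=(-1)^kk!\sum_l(y-\zeta_l)^{-k-1}. \tag{9}$$

For real $y$, we have $|y-\zeta_l|\ge c(1+|y|)$ and $\sum_l|y-\zeta_l|^{-2}\le C/(1+|y|)$. So $|G^{(k)}(y)|\le C^kk!(1+|y|)^{-k}$. Since $\int|b|^k|f|\le C^kk^{k/2}$,

$$|h^{(k)}(t)|\le C^kk!\min\{k^{k/2},|t|^{-k}\}. \tag{10}$$

Take $k=\lceil L\rceil$ and $r=c_1k^{-1/2}$, where $c_1$ is a small constant. Fix $|t|\le t_0$, and let $\Pi$ be the Taylor polynomial of degree $k-1$ of $z\mapsto h(t+rz)$ at zero. By (10), the remainder on $[-1,1]$ is at most $(Cc_1)^k\le e^{-L}$. So (7) gives $|\Pi|\le2e^{-L}$ on $[-1,1]$ for large $L$.

Bernstein's growth inequality for polynomials now gives, for complex $z$,

$$|\Pi(z)|\le2e^{-L}\big(|z|+\sqrt{1+|z|^2}\big)^k\le2e^{-L+k|z|}.$$

Cauchy's estimate on the circle $|z|=n/k$, together with (8), yields

$$|h^{(n)}(t)|\le2e^{-L}n!\Big(\frac{ek}{nr}\Big)^n\le n!\,n^{n/2}e^{-L+o(L)}.$$

By (10), the integral of $|h^{(n)}|$ over $|t|>t_0$ is at most $C^nn!$. Using (8) again,

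$$\int_{\mathbb R}|h^{(n)}(t)|\,dt\le n!\,n^{n/2}e^{-L+o(L)}. \tag{11}$$

*Step 2: large $|\omega|$.* Since $n$ is even, Fubini's theorem and the substitution $y=t|b|$ give

$$\int_0^\infty t^{i\omega}\big[h^{(n)}(t)+(-1)^dh^{(n)}(-t)\big]dt=T_d(\omega)\int(\mathrm{sgn}\,b)^d|b|^{n-1-i\omega}f(b)\,db, \tag{12}$$

where $T_d(\omega)=\int_0^\infty y^{i\omega}[G^{(n)}(y)+(-1)^dG^{(n)}(-y)]\,dy$.

For $\zeta\notin(-\infty,0]$, the beta integral gives

$$\int_0^\infty y^{i\omega}(y+\zeta)^{-n-1}dy=\zeta^{i\omega-n}\,\Gamma(1+i\omega)\Gamma(n-i\omega)/n!,$$

with principal powers. By (9),

$$T_d(\omega)=\Gamma(1+i\omega)\Gamma(n-i\omega)\sum_l\big[(-\zeta_l)^{i\omega-n}-(-1)^d\zeta_l^{\,i\omega-n}\big].$$

Let $\omega>0$. The term $(-\zeta_0)^{i\omega-n}$ has modulus $|\zeta_0|^{-n}e^{(\pi-\alpha)\omega}$. Every other point $\pm\zeta_l$ has argument at least $\alpha_1-\pi$, where $\alpha_1=\arg\zeta_1>\alpha$. Moreover, $\sum_l|\zeta_0/\zeta_l|^n\le\sum_l|\zeta_0/\zeta_l|^2<\infty$. The other terms therefore total at most $C|\zeta_0|^{-n}e^{(\pi-\alpha_1)\omega}$.

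Negative $\omega$ is handled by conjugation. Using (3), there is $\omega_0>0$, independent of $n$, such that

$$|T_d(\omega)|\ge\tfrac12(n-1)!\,|\zeta_0|^{-n}e^{-\alpha|\omega|}\qquad\text{for }|\omega|\ge\omega_0.$$

Inequality (3) also gives $|\Gamma((n+d-i\omega)/2)|\ge C^{-n}n^{n/2}e^{-\pi|\omega|/4}$. Substitute these two bounds, (5) and (11) into (12). Since $\psi=\alpha+\pi/4$, the claim follows for $|\omega|\ge\omega_0$.

*Step 3: small $|\omega|$.* Let $V(\omega)=E_d(n-1+i\omega)$, and consider

$$z\mapsto V\big(\omega_0+1+(z+1/z)/2\big).$$

On $|z|=1$, its modulus is at most $e^{-L+o(L)}$ by Step 2. On any fixed circle $|z|=r_1$, it is at most $e^{o(L)}$ by (4). Every $\omega\in[-\omega_0,\omega_0]$ corresponds to a point with $1\le|z|\le r_0:=4\omega_0+2$. For $r_1>r_0$, Hadamard's three circles theorem gives

$$|V(\omega)|\le\exp\{-L(1-\log r_0/\log r_1)+o(L)\}.$$

Since $r_1$ is arbitrary, the proof is complete. ∎

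**Lemma 5.** *Fix $\rho\in(0,\psi)$ and $\eta>0$. Under (7), for all $p\in\mathbb C$ and $d\in\{0,1\}$,*

$$|E_d(p)|\le C\exp\big\{-(u(\rho)-\eta)L+\rho|\mathrm{Im}\,p|+C|\mathrm{Re}\,p|\big\}.$$

*Proof.* For bounded $L$ the claim follows from (4), so let $L$ be large. Put $\tilde E(p)=E_d(n-1+p)$. By (4),

$$|\tilde E(p)|\le\exp\big\{o(L)+\tau|\mathrm{Re}\,p|+C\sqrt{|p|}\big\}. \tag{13}$$

We use Pólya's representation of an entire function of exponential type (Boas 1954, Chapter 5). The Borel transform $B$ of $\tilde E$ is holomorphic on $\mathbb C\setminus I$ and vanishes at infinity. It satisfies

$$B(s)=\int_0^{\infty e^{i\varphi}}\tilde E(p)e^{-sp}dp\quad\text{if }\mathrm{Re}(se^{i\varphi})>\tau|\cos\varphi|,\qquad \tilde E(p)=\frac1{2\pi i}\oint e^{ps}B(s)\,ds,$$

where the contour surrounds $I$.

For $s\notin I$, the maximum over $\varphi$ of $\mathrm{Re}(se^{i\varphi})-\tau|\cos\varphi|$ is the distance from $s$ to $I$. Hence (13) gives $|B|\le e^{o(L)}$ on every fixed set at positive distance from $I$.

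On $\mathrm{Im}\,s=\pm\psi$, take $\varphi=\mp\pi/2$. Use Lemma 4 for $|p|\le2L/\psi$ and (13) for larger $|p|$. This gives $|B|\le e^{-L+o(L)}$ on both lines.

Fix $0<\delta<\min\{\eta,u(\rho)\}$. The set $\{s\in\Omega:U(s)>\delta\}$ is at positive distance from $I$. On it, $\log|B|+LU$ is subharmonic and tends to $-\infty$ at infinity. On its boundary, this function is at most $\delta L+o(L)$. The maximum principle gives

$$|B|\le\exp\{-(U-\delta)L+o(L)\}$$

throughout the set. Integrating over $\partial\mathcal R_\rho$ and using Lemma 2(b),

$$|\tilde E(p)|\le\exp\{-(u(\rho)-\delta)L+o(L)+\rho|\mathrm{Im}\,p|+Y_\rho|\mathrm{Re}\,p|\}.$$

Shifting back by $n-1=o(L)$ proves the lemma. ∎

### B.3 Proof of Theorem 1

Here $\eta$ denotes an arbitrarily small positive number, which is adjusted at the end. The functions $P(\cdot,F)$ have uniformly bounded derivatives of each order in $x$. By Assumption 2 and interpolation,

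$$\max_j|P_j(x,F)-P_j(x,F')|\le C\varepsilon^{1-\eta}=:e^{-L}$$

on a ball around zero. We may assume $L\ge0$, since otherwise the claims are trivial. If $\varepsilon=0$, the argument below applies for every $L$.

Let $j$ be an alternative with the smallest $w_j$. For a unit vector $v\in\mathbb R^K$ and $t\in\mathbb R$, choose $x$ so that $x_j-x_l=tv$ for every $l\ne j$. Then $g_j(x,\beta)=G(tv'\beta)$, and $x$ lies in the ball when $|t|$ is small.

Under $F-F'$, the projection $v'\beta$ has a signed density of the form in Section B.2, with $m=v'\mu$ and $\sigma^2=v'\Sigma v$. It satisfies (7) with $t_0$ independent of $v$. Now let $f$ and $\chi$ be the multivariate functions in Lemma 1. The projection has characteristic function $s\mapsto\chi(sv)$. Write $W_v$ for its transform (6).

*Part (a).* On the lines $z=\pm\frac12+i\omega$, both gamma factors in (6) are at most $C(1+|\omega|)e^{-\pi|\omega|/4}$. Choose $\rho<\pi/4$ with $u(\rho)>\kappa-\eta$. Lemma 5 gives

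$$\int_{\mathbb R}|W_v(\pm\tfrac12+i\omega)|\,d\omega\le Ce^{-(\kappa-2\eta)L}.$$

Apply Mellin inversion on $\mathrm{Re}\,z=1/2$ when $s\ge1$, and on $\mathrm{Re}\,z=-1/2$ when $0<s<1$. In each case $|s^{-z}|\le1$. Hence $|\chi(sv)|\le Ce^{-(\kappa-2\eta)L}$ for all $s>0$ and all $v$. Lemma 1 gives (a).

*Part (b).* Choose $\rho$ with $u(\rho)>1-\eta$, and set $\delta=e^{-(1-2\eta)L}$. Lemma 5 and (6) give

$$|W_v(k)|\le C^{k+1}\Gamma(k/2+1)\,\delta,\qquad k=0,1,2,\dots$$

For $k=0$ we also use Cauchy's estimate for $E_0'(0)$.

Fix $\|b\|\le b_0$, and put $\chi_b(\xi)=e^{-i\xi'b}\chi(\xi)$. Expanding the exponential,

$$A(v):=\int_0^\infty\chi_b(sv)\frac{ds}s=\sum_{k\ge0}\frac{(-iv'b)^k}{k!}W_v(k),\qquad\text{so that}\qquad|A(v)|\le C\delta. \tag{14}$$

Let $\mathcal S$ be a set of $k\ge1$ coordinates. For $\xi\in\mathbb R^{\mathcal S}_+$, with the other coordinates set to zero, define

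$$\Xi(\xi)=\sum_{\epsilon\in\{\pm1\}^{\mathcal S}}\Big(\prod_{l\in\mathcal S}\epsilon_l\Big)\chi_b(\epsilon\circ\xi),$$

where $\circ$ is the coordinatewise product. This is the integral of a bounded mixed derivative of $\chi_b$ over $\prod_l[-\xi_l,\xi_l]$. Thus $|\Xi|\le C\prod_l\xi_l$. We also have $|\Xi|\le Ce^{-c\|\xi\|^2}$. Taking the geometric mean,

$$|\Xi(\xi)|\le C\Big(\prod_l\xi_l\Big)^{1/2}e^{-c\|\xi\|^2}. \tag{15}$$

Apply Dirichlet's integral $\mathrm{sgn}\,a=\frac2\pi\int_0^\infty\sin(at)\,dt/t$ in each coordinate, as in Shephard (1991). Then pass to polar coordinates:

$$\int\prod_{l\in\mathcal S}\mathrm{sgn}(\beta_l-b_l)f(\beta)\,d\beta=\frac1{(\pi i)^k}\int_{\mathbb R_+^{\mathcal S}}\frac{\Xi(\xi)}{\prod_l\xi_l}\,d\xi=\frac1{(\pi i)^k}\int\Big[\int_0^\infty\Xi(sv)\frac{ds}s\Big]\frac{dv}{\prod_lv_l}.$$

The outer integral on the right is over unit vectors in $\mathbb R_+^{\mathcal S}$. The first equality holds because truncated Dirichlet integrals are uniformly bounded and (15) gives absolute convergence.

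The bracket is at most $C\delta$ by (14), and at most $C(\prod_lv_l)^{1/2}$ by (15). It is therefore at most $C\delta^{1-\eta}(\prod_lv_l)^{\eta/2}$. Since $(\prod_lv_l)^{\eta/2-1}$ is integrable, the whole expression is at most $C\delta^{1-\eta}$.

Finally, $1[\beta\le b]=2^{-K}\prod_l(1-\mathrm{sgn}(\beta_l-b_l))$ almost everywhere. Expanding the product and using $\int f=0$ gives (b). ∎

Theorem 2 follows by substituting Proposition 1 into Theorem 1.

## C Proofs of the Lower Bound

### C.1 Analytic Continuation in the Scale

**Lemma 6.** *Fix $\alpha'<\alpha$. For all real $x$ and $\beta$ and all $|\varphi|\le\alpha'$, the denominator of $g_j(x,e^{i\varphi}\beta)$ is nonzero, and*

$$|g_j(x,e^{i\varphi}\beta)|\le C\,g_j(x,\beta\cos\varphi).$$

*Proof.* By conjugation and continuity, take $\varphi>0$. Let $l^*$ maximize $x_l'\beta$. After dividing by $\exp(e^{i\varphi}x_{l^*}'\beta)$, the denominator becomes

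$$\mathcal D=w_{l^*}+\sum_{l\ne l^*}w_l\exp(-t_le^{i\varphi}),\qquad t_l\ge0.$$

Consider the real-linear functional $\ell(z)=\mathrm{Im}(e^{i\varphi}\bar z)/\sin\varphi$, which has $\ell(1)=1$. With $a=t\sin\varphi$,

$$\ell\big(\exp(-te^{i\varphi})\big)=e^{-a\cot\varphi}\,\frac{\sin(a+\varphi)}{\sin\varphi}.$$

The derivative of the right side in $a$ is $-e^{-a\cot\varphi}\sin a/\sin^2\varphi$. Its minimum over $a\ge0$ is therefore $-e^{-\pi\cot\varphi}$, attained at $a=\pi$. Since $1-w_{l^*}\le qw_{l^*}$,

$$|\mathcal D|\ge\ell(\mathcal D)\sin\varphi\ge w_{l^*}\big(1-qe^{-\pi\cot\varphi}\big)\sin\varphi .$$

This is positive because $\varphi<\alpha$.

For small $\varphi$, use instead $\mathrm{Re}\exp(-te^{i\varphi})\ge-e^{-(\pi/2)\cot\varphi}$, which gives $|\mathcal D|\ge w_{l^*}/2$. Thus $|\mathcal D|\ge c$ uniformly. The lemma follows because $\exp(x_{l^*}'\beta\cos\varphi)\ge\sum_lw_l\exp(x_l'\beta\cos\varphi)$. ∎

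For real $s$, let $\tilde g_j(x,s)=\int g_j(x,\beta)\phi(\beta\mid\mu_0,e^{2s}I_K)\,d\beta$.

**Lemma 7.** *The function $s\mapsto\tilde g_j(x,s)$ extends holomorphically to $|\mathrm{Im}\,s|<\psi$. On each compact subset of this strip,*

$$|\tilde g_j(x,s)|\le CP_j(x,F)\qquad\text{for all }x,\ j\text{ and }F\in\mathcal F^M.$$

*Proof.* For $|\varphi|<\alpha$ and $|\mathrm{Im}\,s-\varphi|<\pi/4$, consider

$$\frac{e^{K(i\varphi-s)}}{(2\pi)^{K/2}}\int_{\mathbb R^K}g_j(x,e^{i\varphi}\beta)\exp\Big\{-\frac{e^{-2s}}2\sum_{k=1}^K(e^{i\varphi}\beta_k-\mu_{0,k})^2\Big\}\,d\beta .$$

By Lemma 6 and $\mathrm{Re}\,e^{2(i\varphi-s)}>0$, the integrand has Gaussian decay. The expression is therefore holomorphic in $s$. It does not depend on the admissible $\varphi$, by Cauchy's theorem applied to the radial integral in polar coordinates. For $\varphi=0$ and real $s$, it equals $\tilde g_j(x,s)$. Every $s$ with $|\mathrm{Im}\,s|<\psi$ has an admissible $\varphi$, so this defines the extension.

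A compact subset of the strip needs only finitely many values of $\varphi$. On it, Lemma 6 gives

$$|\tilde g_j(x,s)|\le C\int g_j(x,\beta)e^{-c_1\|\beta\|^2}d\beta$$

for some $c_1>0$.

Every density in $\mathcal F^M$ is at least $c\,e^{-a^2c_1\|\beta\|^2}$ for a fixed $a\ge1$. The function $\log g_j(x,\cdot)$ is concave and $g_j(x,0)=w_j$, so $g_j(x,\beta/a)\ge w_jg_j(x,\beta)$. Hence

$$P_j(x,F)\ge ca^{-K}\int g_j(x,\beta/a)e^{-c_1\|\beta\|^2}d\beta\ge ca^{-K}w_j\int g_j(x,\beta)e^{-c_1\|\beta\|^2}d\beta.\qquad∎$$

### C.2 Proof of Theorem 3

Take $\gamma$ and $\Psi$ from Lemma 2, and put $L=\gamma k$. Then $|\Psi^k|=e^{-LU}\le1$. Choose $\pi/4<\rho_0<\rho<\psi$ with $u(\rho_0)<\kappa+\eta$ and $u(\rho)>1-\eta$.

For a function $v$ holomorphic near $I$, define

$$\mathcal T(v)=\frac1{2\pi i}\oint v(s)\Psi(s)^k\,ds,$$

using a contour that surrounds $I$ closely. Shrinking the contour gives $|\mathcal T(v)|\le(2\tau/\pi)\sup_I|v|$. By the Hahn-Banach and Riesz theorems, $\mathcal T(v)=\int_Iv\,d\nu$ for a complex measure $\nu$ with variation norm at most $2\tau/\pi$.

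If $v$ is holomorphic on the whole strip, we may move the contour to $\partial\mathcal R_\rho$. This gives

$$\Big|\int v\,d\nu\Big|\le Ce^{-u(\rho)L}\sup_{\mathcal R_\rho}|v|. \tag{16}$$

For $v(s)=1/(i\rho_0-s)$, the same deformation crosses a pole at $i\rho_0$. The residue has modulus $e^{-u(\rho_0)L}$, and the remaining integral is $O(e^{-u(\rho)L})$. For large $k$, therefore,

$$\Big|\int\frac{d\nu(t)}{i\rho_0-t}\Big|\ge\frac12e^{-u(\rho_0)L}.$$

Let $\hat\nu(\omega)=\int e^{-i\omega t}d\nu(t)$. The integral on the left equals $-i\int_0^\infty e^{-\rho_0\omega}\hat\nu(\omega)\,d\omega$. Since $\rho_0>\pi/4$,

$$\sup_{\omega\in\mathbb R}e^{-\pi|\omega|/4}|\hat\nu(\omega)|\ge c\,e^{-u(\rho_0)L}. \tag{17}$$

We now turn $\nu$ into a difference of probability measures. By (16) with $v=1$, its total mass is $O(e^{-u(\rho)L})$. Subtract this mass at the point $0$. For large $k$, this preserves (16) and (17) with new constants.

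Next replace the measure by its real or its imaginary part, whichever satisfies (17) with $c/2$. Then (16) still holds for every $v$ that is real on $I$. We again call the resulting measure $\nu$. It is real, has mass zero and has variation norm bounded independently of $k$. Hence $c_2\nu=H^+-H^-$ for a constant $c_2>0$ and probability measures $H^\pm$ on $I$. Define

$$F_k^\pm=\int_I\Phi(\cdot\mid\mu_0,e^{2t}I_K)\,dH^\pm(t).$$

These belong to $\mathcal F^M$ by Assumption 3.

Apply (16) to $v=\tilde g_j(x,\cdot)$. By Lemma 7, for every $x$ and $j$,

$$|P_j(x,F_k^+)-P_j(x,F_k^-)|\le Ce^{-u(\rho)L}P_j(x,F_k^-).$$

This proves the first claim for large $k$.

For the second claim, integrate the function $|\beta_1-\mu_{0,1}|^{-i\omega}$, which has modulus one. By the formula for the absolute moments of a normal and by (3),

$$\|f_{F_k^+}-f_{F_k^-}\|_1\ge c_2|\hat\nu(\omega)|\,\pi^{-1/2}\Big|\Gamma\Big(\frac{1-i\omega}2\Big)\Big|\ge c_2e^{-\pi|\omega|/4}|\hat\nu(\omega)|.$$

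Take the supremum over $\omega$, and use (17) and $u(\rho_0)<\kappa+\eta$. ∎

### C.3 Proof of Theorem 4

Apply Theorem 3 with a small $\eta'>0$. Let $k$ be the smallest integer with $e^{-(1-\eta')\gamma k}\le N^{-1/2-\eta'}$.

For any distribution of $x$, the chi-squared divergence between the laws of one observation under $F_k^+$ and $F_k^-$ is at most $N^{-1-2\eta'}$. The total variation distance between the two laws of the sample therefore tends to zero.

By Theorem 3 and Lemma 1,

$$d_\bullet(F_k^+,F_k^-)\ge c\,N^{-(1/2+\eta')(\kappa+\eta')/(1-\eta')^2}.$$

For small enough $\eta'$ and large $N$, this exceeds $2N^{-\kappa/2-\eta}$. No estimate can then be within $N^{-\kappa/2-\eta}$ of both distributions. The two error probabilities of any estimator consequently sum to at least $1-o(1)$. ∎
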